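# Exact Interpolation based Time-Limited Model Order Reduction with Guaranteed Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order conditions for $H_2$ optimal model reduction on a finite interval $[0,\tau]$ are bi-tangential Hermite interpolation conditions on time-limited transfer functions. Das, Krishnaswamy and Majhi showed that a Krylov projection of order $r$ meets such conditions at $r$ points up to explicit errors. We show that these errors can be removed. Fix $r$ distinct points and nonzero tangential directions, closed under conjugation. Every real linear system then has a real exact interpolant of order at most $\lfloor 3r/2\rfloor+1$, with any prescribed decay rate. Order $r+1$ suffices for all $\tau$ if the points are real, and for all $\tau$ outside a discrete set in general. For no $r$ can the bound $r+1$ for stable interpolants be lowered. For single-input single-output systems, with a discrete set of horizons excluded if some points or poles are non-real, the interpolant of order $r+1$ can be chosen as accurate as the best model with $r$ prescribed simple poles, up to a factor independent of the system. The constants are not explicit.

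**Keywords:** model order reduction; time-limited $H_2$ norm; tangential interpolation; stability; quasi-polynomials

## 1. Introduction

Model order reduction replaces a linear system with many states by one with few states and similar input-output behaviour. On an infinite horizon, two standard tools are balanced truncation (Moore, 1981) and rational interpolation. An $H_2$ optimal model is a Hermite interpolant at the mirror images of its poles (Meier & Luenberger, 1967). A rational Krylov projection of order $r$ produces a Hermite interpolant at $r$ given points. The Iterative Rational Krylov Algorithm (IRKA) combines these two facts (Gugercin, Antoulas & Beattie, 2008). Stability of the interpolant is a separate problem (Antoulas & Anderson, 1989).

Reduction on a finite interval $[0,\tau]$ goes back to Gawronski and Juang (1990). Goyal and Redmann (2019) derived Gramian based optimality conditions for the time-limited norm $H_2(\tau)$. Sinani and Gugercin (2019) expressed optimality as right tangential, left tangential and bi-tangential interpolation of a time-limited transfer function. Their descent method, and the quasi-Newton method of Das, Krishnaswamy and Majhi (2022), meet these conditions upon convergence, at points that the optimization selects.

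Less is known when the points are prescribed. The time-limited transfer function contains the exponential of the state matrix, so the interpolation equations are transcendental. Zulfiqar, Sreeram and Du (2020) satisfy one of the three families of conditions exactly by fixing the reduced poles. Their later iteration satisfies two of the three optimality conditions upon convergence (Zulfiqar, Sreeram & Du, 2021). For scalar systems with real poles and positive residues, and real points, an exact interpolant of order $r$ follows from generalized Gaussian quadrature (Karlin & Studden, 1966).

The closest work is Das, Krishnaswamy and Majhi (2021). They treat all three families by a time-limited Krylov projection of order $r$, on which they base the Limited Time IRKA (LT-IRKA). Their Theorem 4.1 gives formulas for the three interpolation errors. These errors are nonzero in general, and the projected model need not be stable.

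We replace that approximate interpolation theorem by an exact one. Throughout, the $r$ points are distinct, the directions are nonzero, and the data are closed under conjugation.

1. Every multi-input multi-output (MIMO) system has a real, stable model of order at most $\kappa+1$ for which all three errors vanish (Theorem 4.1). The index $\kappa$ depends only on the points and on $\tau$, and $r\le\kappa\le 3r/2$. It equals $r$ for real points, and for arbitrary points when $\tau$ avoids a discrete set.
2. The order is sharp. For every $r$ there are positive points at which an open set of systems has no stable exact interpolant of order at most $r$. For any points, some system needs order at least $\kappa$ even without stability (Theorem 4.2 and Corollary 4.3).
3. For single-input single-output (SISO) systems, order $r+1$ also gives an error within a system-independent factor of the best error attainable with $r$ prescribed simple poles. This again holds for real points and poles, or for $\tau$ outside a discrete set (Theorem 5.1). For MIMO systems we prove a weaker bound, at the mirrored poles of a given reduced model and with a factor depending on that model (Theorem 5.2).

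The finite horizon is essential, since for $\tau=\infty$ the worst case requires order $2r$. The proof constructs one model of order $\kappa+1$ whose interpolation data vanish and whose perturbations produce all small data. Scaling then produces all data.

Section 2 fixes notation and recalls the earlier results. Section 3 constructs the models with vanishing data, and Section 4 proves the interpolation theorem and its sharpness. Section 5 gives the algorithm and the accuracy bounds. Section 6 contains two examples, and Section 7 concludes.

## 2. Preliminaries

Consider the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0,$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. We identify it with its impulse response $g(t)=Ce^{At}B$, and we do not assume that it is stable.

A *model of order* $k$ is a function $\hat g(t)=\hat Ce^{\hat At}\hat B$ with real matrices and $\hat A\in\mathbb R^{k\times k}$. The zero function has order $0$. A real function with a complex realization of order $k$ has a real one of order at most $k$. For $\alpha\in\mathbb R$, a model is *$\alpha$-stable* if its poles lie in $\operatorname{Re}s<-\alpha$. *Stable* means $0$-stable.

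Write $L^2=L^2(0,\tau;\mathbb R^{p\times m})$ with $0<\tau<\infty$. The $H_2(\tau)$ norm and the time-limited transfer function of $f$ are
$$\|f\|^2=\int_0^\tau\|f(t)\|_F^2\,dt,\qquad F_\tau(s)=\int_0^\tau f(t)e^{-st}\,dt.$$
We use the same capital-letter convention for other functions. Each $F_\tau$ is entire. By the Weierstrass theorem in the variable $e^{-t}$, stable systems form a dense subspace of $L^2$.

*Interpolation data* consist of distinct points $\sigma_1,\dots,\sigma_r\in\mathbb C$ and nonzero vectors $b_i\in\mathbb C^m$, $c_i\in\mathbb C^p$, such that the set of triples $(\sigma_i,b_i,c_i)$ is closed under conjugation. A model $\hat g$ is an *exact interpolant* of $g$ if, for $i=1,\dots,r$,
$$G_\tau(\sigma_i)b_i=\hat G_\tau(\sigma_i)b_i,\qquad c_i^*G_\tau(\sigma_i)=c_i^*\hat G_\tau(\sigma_i),\qquad c_i^*G_\tau'(\sigma_i)b_i=c_i^*\hat G_\tau'(\sigma_i)b_i.\tag{1}$$
We reserve the letter $\omega$ for the real polynomial
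$$\omega(s)=\prod_{i=1}^r(s-\sigma_i)^2.$$

A model is *simple* if it has the form
$$f(t)=\sum_{l=1}^k\hat c_l\hat b_l^Te^{\lambda_lt},\tag{2}$$
with distinct poles and nonzero vectors, the triples being closed under conjugation. Its *mirrored data* are $(\sigma_l,b_l,c_l)=(-\lambda_l,\hat b_l,\overline{\hat c_l})$.

The next two results give the context. Our proofs do not use them.

**Theorem 2.1** (Sinani & Gugercin, 2019, Theorem 3.1; Das et al., 2021, Theorem 3.2). *If a simple model of order $r$ minimizes $\|g-\hat g\|$ among models of order $r$, then it satisfies (1) for its mirrored data.*

**Theorem 2.2** (Das et al., 2021, Theorem 4.1). *Let $V_r$ and $W_r$ have the columns*
$$(\sigma_iI-A)^{-1}(I-e^{-\sigma_i\tau}e^{A\tau})Bb_i,\qquad(\sigma_iI-A^*)^{-1}(I-e^{-\sigma_i\tau}e^{A^*\tau})C^*c_i.$$
*Put $Z_r^*=(W_r^*V_r)^{-1}W_r^*$, $\Pi=V_rZ_r^*$ and $(\hat A,\hat B,\hat C)=(Z_r^*AV_r,Z_r^*B,CV_r)$. If all the inverses exist, then*
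$$G_\tau(\sigma_i)b_i-\hat G_\tau(\sigma_i)b_i=e^{-\sigma_i\tau}CV_r(\sigma_iI-\hat A)^{-1}Z_r^*(e^{A\Pi\tau}-e^{A\tau})Bb_i.$$

The cited theorem gives companion formulas for the other two errors in (1). LT-IRKA alternates this projection with mirroring of the reduced poles.

## 3. Models with vanishing interpolation data

All functions in this section are scalar.

**Quasi-polynomials:** A *quasi-polynomial* is a function $\chi(s)=\chi_0(s)+e^{-s\tau}\chi_1(s)$ with polynomial components $\chi_0,\chi_1$. The components are unique. The degree of $\chi$ is the larger of their degrees, and $\chi$ is *real* if both are real.

Let $q$ be a nonzero polynomial. For entire functions, $q\mid F$ means that $F/q$ is entire, and $F\equiv H\pmod q$ means $q\mid F-H$. Let $E(q)$ be the space of complex solutions of $q(d/dt)f=0$.

**Proposition 3.1.** *Let $q$ and $w$ be nonzero polynomials.*

1. *The map $f\mapsto\chi=qF_\tau$ is a bijection from $E(q)$ onto the quasi-polynomials of degree less than $\deg q$ that are divisible by $q$. The ordinary Laplace transforms of $f$ and $f(\cdot+\tau)$ are $\chi_0/q$ and $-\chi_1/q$. In particular, $f$ is real if $q$ and $\chi$ are real.*
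2. *Let $\chi,\psi$ be quasi-polynomials divisible by $q$, with $\deg\chi+\deg\psi<\deg q$. If $\chi_0,\chi_1$ are coprime, then $\psi$ is a polynomial multiple of $\chi$.*
3. *Suppose that no nonzero quasi-polynomial of degree less than $\deg w$ is divisible by $wq$. Then every entire function is congruent modulo $w$ to $F_\tau$ for some $f\in E(q)$.*

*Proof.* (1) For $f\in E(q)$, the two ordinary transforms are strictly proper with denominator $q$. Writing them as $\chi_0/q$ and $-\chi_1/q$ gives $F_\tau=\chi/q$, and $\chi_0$ determines $f$. Conversely, given $\chi$, let $f$ have transform $\chi_0/q$. Then $\chi-qF_\tau$ is divisible by $q$ and equals $e^{-s\tau}$ times a polynomial of degree less than $\deg q$. Hence it is zero.

(2) The polynomial $\chi_0\psi_1-\chi_1\psi_0=\psi_1\chi-\chi_1\psi$ is divisible by $q$ and has smaller degree, so it vanishes. Coprimality gives the claim.

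(3) A linear functional $\Lambda$ on the entire functions modulo $w$ is a combination of derivatives at the roots of $w$, of orders below the multiplicities. Therefore
$$\Lambda\longmapsto z(t)=\Lambda\big(s\mapsto e^{s(t-\tau)}\big)\tag{3}$$
is a bijection onto $E(w)$. For $f(t)=t^je^{\lambda t}$ we have
$$\Lambda(F_\tau)=\int_0^\tau f(t)z(\tau-t)\,dt=\frac{d^j}{d\lambda^j}\big(e^{\lambda\tau}Z_\tau(\lambda)\big).$$
If $\Lambda$ annihilates $F_\tau$ for all $f\in E(q)$, it follows that $q\mid Z_\tau$. Then $wZ_\tau$ is divisible by $wq$ and, by part 1, has degree less than $\deg w$. Hence $z=0$ and $\Lambda=0$. ∎

**The index:** Let $w$ be a real polynomial of degree $2\ell\ge2$. Define $\kappa(w)$ as the least $k$ such that no nonzero function in $E(w)$ has zeros of order at least $k$ at both $0$ and $\tau$. We write $\kappa=\kappa(\omega)$.

**Proposition 3.2.**

1. *Every entire function is congruent modulo $w$ to a quasi-polynomial of degree less than $k$ if and only if $k\ge\kappa(w)$.*
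2. *$\kappa(w)\ge\ell$. Equality holds if $\tau|\operatorname{Im}s|<\pi$ at every root $s$ of $w$. For fixed $w$, it holds for all $\tau$ outside a discrete set.*
3. *$\kappa\le3r/2$.*

*Proof.* (1) In (3) we have $\Lambda(s^j)=z^{(j)}(\tau)$ and $\Lambda(s^je^{-s\tau})=z^{(j)}(0)$. So $\Lambda$ annihilates the quasi-polynomials of degree less than $k$ exactly when $z$ vanishes to order $k$ at both ends.

(2) The inequality follows from $\dim E(w)=2\ell$. For a pair of roots $a\pm\mathrm ib$ with $\tau|b|<\pi$, put $\theta=b(t-\tau/2)$ and $D=d/dt$. On $[0,\tau]$,
$$(D-a)^2+b^2=(D-a-b\tan\theta)(D-a+b\tan\theta).$$
Under the stated condition, $w(D)$ is thus a constant times a product of $2\ell$ factors $D-v(t)$, with $v$ real and smooth. By Rolle's theorem, each factor lowers the number of zeros of a real function, counted with multiplicity, by at most one. A nonzero function annihilated by one factor has no zero. So a nonzero real element of $E(w)$ has at most $2\ell-1$ zeros in $[0,\tau]$. Taking real and imaginary parts gives $\kappa(w)=\ell$.

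In general, $\kappa(w)=\ell$ means that the determinant of $2\ell$ boundary conditions is nonzero. This determinant is entire in $\tau$ and nonzero for small $\tau>0$, so its zeros are discrete.

(3) Take a nonzero $f\in E(\omega)$ vanishing to order $\kappa-1$ at both ends. The Laplace transforms of $f$ and $f(\cdot+\tau)$ are $O(s^{-\kappa})$ at infinity, so $\psi=\omega F_\tau$ has degree at most $2r-\kappa$. Neither component is zero, since otherwise $\omega$ would divide the other. Hence
$$\psi_1\psi'-(\psi_1'-\tau\psi_1)\psi=\psi_0'\psi_1-\psi_0\psi_1'+\tau\psi_0\psi_1$$
is a nonzero polynomial of degree at most $4r-2\kappa$. It vanishes at $\sigma_1,\dots,\sigma_r$, so $r\le4r-2\kappa$. ∎

**Choice of the poles:** The poles of our model will be additional zeros of a quasi-polynomial that vanishes at the interpolation points.

**Proposition 3.3.** *Let $w$ be as above, $d=\kappa(w)$ and $\alpha\in\mathbb R$. There is a real quasi-polynomial $\chi$ of degree $d$, divisible by $w$ and with coprime components, that has in $\operatorname{Re}s<-\alpha$ a simple real zero and infinitely many conjugate pairs of simple non-real zeros, none of them a root of $w$.*

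*Proof.* Increase $\alpha$ so that $w$ has no root in $\operatorname{Re}s<-\alpha$. Let $\mathcal L$ be the space of real quasi-polynomials of degree at most $d$ divisible by $w$. Apply Proposition 3.2(1) to $s^d$ and $s^de^{-s\tau}$, and take real parts of the coefficients. This gives $\xi,\tilde\xi\in\mathcal L$ whose pairs of coefficients of $s^d$ are $(1,0)$ and $(0,1)$.

Hermite interpolation gives a real polynomial $a$ with $w\mid a+e^{-s\tau}$. Subtracting polynomial multiples of $\xi$ and $\tilde\xi$ reduces its degree below $d$. So $a+e^{-s\tau}$ is a combination of elements of $\mathcal L$ with polynomial coefficients. Its second component is $1$, so the second components of the elements of $\mathcal L$ have no common zero.

A finite union of proper subspaces cannot cover $\mathcal L$. We can therefore choose $\eta\in\mathcal L$ such that $\deg\eta_1=d$ and $\eta_1$ vanishes at no root of $\xi_0$. Put $\chi=\xi+\varepsilon\eta$ with $\varepsilon$ real.

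A common root of $\chi_0$ and $\chi_1$ is a root of $\xi_0\eta_1-\xi_1\eta_0$, which has degree $2d$. Each such root is common for at most one $\varepsilon$, because $\xi_0$ and $\eta_1$ do not both vanish there. Hence the components are coprime for all but finitely many $\varepsilon$.

For small $\varepsilon\ne0$, both components have degree $d$, and $\zeta=\lim_{s\to\infty}(-\chi_1/\chi_0)$ satisfies $0<|\zeta|<e^{-\alpha\tau}$. Put $s_l=(\log\zeta+2\pi\mathrm il)/\tau$. As $l\to\infty$,
$$\Big(e^{s\tau}+\frac{\chi_1(s)}{\chi_0(s)}\Big)\Big|_{s=s_l+v}\longrightarrow\zeta(e^{v\tau}-1)$$
uniformly for $|v|\le1/\tau$. By Hurwitz's theorem, $\chi$ has a simple zero $s_l+o(1)$ for every large $l$. These zeros and their conjugates lie in $\operatorname{Re}s<-\alpha$.

Finally, $\varepsilon(\lambda)=-\xi(\lambda)/\eta(\lambda)$ is real analytic for large negative $\lambda$ and is not identically zero. It tends to $0$ as $\lambda\to-\infty$, because $\deg\xi_1<\deg\eta_1$. Choose $\lambda_0<-\alpha$ such that $\varepsilon'(\lambda_0)\ne0$ and $\varepsilon(\lambda_0)$ is small, nonzero and not exceptional. For $\varepsilon=\varepsilon(\lambda_0)$, the point $\lambda_0$ is a simple zero of $\chi$. ∎

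Section 4 uses the next theorem with $\rho=1$. General $\rho$ is needed in Section 5.

**Theorem 3.4.** *Let $\rho$ be a real monic polynomial of degree $2j$ with $0\le j\le r$, let $\alpha\in\mathbb R$, and put $k=\kappa(\omega\rho)-2j+1$. There are a real polynomial $q$, coprime to $\omega\rho$, of degree $k$ and with simple roots $\lambda_1,\dots,\lambda_k$ in $\operatorname{Re}s<-\alpha$, and real functions*
$$h(t)=\sum_{l=1}^k\phi_le^{\lambda_lt}\quad(\text{all }\phi_l\ne0),\qquad f\in E(\rho),$$
*with the following properties.*

1. *$F_\tau+H_\tau\equiv0\pmod\omega$.*
2. *As $z$ ranges over $E(\rho q^2)$, the $2r$ numbers $Z_\tau(\sigma_i),Z_\tau'(\sigma_i)$ take arbitrary values.*
3. *If $\rho=1$, then as $z$ ranges over $E(q)$, the $r$ numbers $Z_\tau(\sigma_i)$ take arbitrary values.*

*Proof.* Take $\chi$ from Proposition 3.3 with $w=\omega\rho$. Its degree is $d=\kappa(\omega\rho)\ge r+j$, so $k\ge r-j+1\ge1$. Choose $k$ of the zeros provided there, closed under conjugation, using the real one if $k$ is odd. Let $q$ be the monic polynomial with these roots. Then $\omega\rho q\mid\chi$ and $\deg(\rho q)=d+1$.

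By Proposition 3.1(1), $\chi/(\rho q)$ is the time-limited transfer function of a real element $f+h$ of $E(\rho q)=E(\rho)\oplus E(q)$. This transfer function is divisible by $\omega$, which proves part 1. The residues of $h$ are
$$\phi_l=\frac{\chi_0(\lambda_l)}{\rho(\lambda_l)q'(\lambda_l)}.$$
If $\chi_0(\lambda_l)=0$, then $\chi(\lambda_l)=0$ gives $\chi_1(\lambda_l)=0$, contrary to coprimality. So $\phi_l\ne0$.

For part 2 we use Proposition 3.1(3). Suppose that $\deg\psi<2r$ and $\omega\rho q^2\mid\psi$. Both $\chi$ and $\psi$ are divisible by $\omega\rho q$, and
$$\deg\chi+\deg\psi\le d+2r-1<\deg(\omega\rho q).$$
By Proposition 3.1(2), $\psi=a\chi$ for a polynomial $a$ with $\deg a\le2r-1-d<k$. Each $\lambda_l$ is a multiple zero of $\psi$ and a simple zero of $\chi$. Thus $a$ has $k$ roots, and $\psi=0$.

For part 3, put $w=\prod_i(s-\sigma_i)$, and suppose that $\deg\psi<r$ and $wq\mid\psi$. Since $d+r-1<\deg(wq)$, again $\psi$ is a polynomial multiple of $\chi$. As $\deg\psi<r\le d$, it is zero, and Proposition 3.1(3) applies. ∎

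*Remark 1.* The degree argument in Proposition 3.1(2) is standard in minimal rational interpolation (Antoulas & Anderson, 1986; Antoulas, Ball, Kang & Willems, 1990). The number $\kappa$ plays the role of the larger index of that theory, applied to $e^{-s\tau}$. The zero count in Proposition 3.2(2) follows Pólya (1922), and the chain of zeros in Proposition 3.3 is classical (Bellman & Cooke, 1963). Quasi-polynomials with assigned zeros, and their link to Padé approximation, are studied for delay equations by Boussaada, Mazanti and Niculescu (2022).

## 4. Exact interpolation over a restricted time-interval

**Perturbation of a simple model:** For $f$ as in (2), let $T(f)$ be the space of real functions
$$v(t)=\sum_{l=1}^k\big(y_l\hat b_l^T+\hat c_lx_l^T+\beta_lt\,\hat c_l\hat b_l^T\big)e^{\lambda_lt},$$
where $y_l\in\mathbb C^p$, $x_l\in\mathbb C^m$ and $\beta_l\in\mathbb C$. Under the normalization $\hat b_l^*x_l=0$, the parameters are unique, depend linearly on $v$, and respect conjugation. In particular, $\dim T(f)=k(m+p)$. Define
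$$\Psi_f(v)=\sum_{l=1}^k(\hat c_l+y_l)(\hat b_l+x_l)^Te^{(\lambda_l+\beta_l)t}=f+v+N_f(v).\tag{4}$$
This is a real model of order at most $k$. The map $N_f:T(f)\to L^2$ is smooth, with $N_f(0)=0$ and $DN_f(0)=0$. If $f$ is $\alpha$-stable, then $\Psi_f(v)$ is simple and $\alpha$-stable for small $v$.

**Interpolation defect:** Put $\mathcal U=T\big(\sum_i\bar c_ib_i^Te^{-\sigma_it}\big)$, and let $P$ be the orthogonal projector of $L^2$ onto $\mathcal U$. The bilinear pairing $\int_0^\tau\operatorname{tr}(gv^T)\,dt$ with the three types of terms in $\mathcal U$ gives
$$y_i^TG_\tau(\sigma_i)b_i,\qquad c_i^*G_\tau(\sigma_i)x_i,\qquad-\beta_i\,c_i^*G_\tau'(\sigma_i)b_i.$$
Hence (1) is equivalent to $P\hat g=Pg$. The *defect* $\|P(g-\hat g)\|$ is a norm of the three interpolation errors taken together.

**Theorem 4.1.** *Fix $\tau>0$, interpolation data and $\alpha\in\mathbb R$. There is a constant $\Gamma$, depending only on these, such that every $g\in L^2$ has a real, $\alpha$-stable exact interpolant $\hat g$ of order at most $\kappa+1$ with*
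$$\|\hat g\|\le\Gamma\|Pg\|.$$
*The bound $\kappa+1$ is always at most $\lfloor3r/2\rfloor+1$. It equals $r+1$ if $\tau\max_i|\operatorname{Im}\sigma_i|<\pi$, in particular for real points. For any fixed points, it equals $r+1$ for all $\tau$ outside a discrete set.*

*Proof.* The statements about $\kappa$ are in Proposition 3.2. Take $q$ and $h$ from Theorem 3.4 with $\rho=1$. Choose real vectors $b$ and $c$ with $b^Tb_i\ne0$ and $c_i^*c\ne0$ for all $i$. Then
$$f(t)=h(t)\,cb^T$$
is a simple $\alpha$-stable model of order $\kappa+1$, and $Pf=0$.

We first show that $P$ maps $T(f)$ onto $\mathcal U$. Let $g\in L^2$. By Theorem 3.4(3), there is $y\in E(q)^p$ with
$$Y_\tau(\sigma_i)=\frac{G_\tau(\sigma_i)b_i}{b^Tb_i}.$$
The remainder $\Delta_1=G_\tau-Y_\tau b^T$ satisfies $\Delta_1(\sigma_i)b_i=0$. Next choose $x\in E(q)^m$ with
$$X_\tau(\sigma_i)^T=\frac{c_i^*\Delta_1(\sigma_i)}{c_i^*c}.$$
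Then $X_\tau(\sigma_i)^Tb_i=0$. So $\Delta_2=\Delta_1-cX_\tau^T$ satisfies both $\Delta_2(\sigma_i)b_i=0$ and $c_i^*\Delta_2(\sigma_i)=0$. By Theorem 3.4(2), there is $z\in E(q^2)$ with
$$Z_\tau(\sigma_i)=0,\qquad Z_\tau'(\sigma_i)=\frac{c_i^*\Delta_2'(\sigma_i)b_i}{(c_i^*c)(b^Tb_i)}.$$
The function $v=yb^T+cx^T+z\,cb^T$ satisfies (1) in place of $\hat g$. So does $\bar v$, because $g$ is real and the data are closed under conjugation. Thus $\operatorname{Re}v\in T(f)$ and $P\operatorname{Re}v=Pg$.

Fix a linear map $S:\mathcal U\to T(f)$ with $PS=I$. Choose $R_0$ so large that, on the ball $\|u\|\le2/R_0$ in $\mathcal U$, the model $\Psi_f(Su)$ is $\alpha$-stable and $u\mapsto N_f(Su)$ has Lipschitz constant at most $1/2$. None of these choices depends on $g$.

If $Pg=0$, take $\hat g=0$. Otherwise put $R=R_0\|Pg\|$ and consider
$$u\longmapsto Pg-R\,PN_f(Su/R).\tag{5}$$
On the ball $\|u\|\le2\|Pg\|$, this map has Lipschitz constant at most $1/2$, and it sends $0$ to $Pg$. It therefore maps the ball into itself and has a fixed point $u$. The model
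$$\hat g=R\,\Psi_f(Su/R)=Rf+Su+RN_f(Su/R)\tag{6}$$
is real, $\alpha$-stable and of order at most $\kappa+1$. Since $Pf=0$,
$$P\hat g=u+R\,PN_f(Su/R)=Pg.$$
Finally, $\|\hat g\|\le(R_0\|f\|+2\|S\|+1)\|Pg\|$. ∎

*Remark 2.* The last step uses the standard fact that a homogeneous map with a regular zero is onto. The return method in control theory rests on a similar idea (Coron, 2007). Theorem 3.4 supplies a regular zero that is real, stable and of low order.

We now turn to lower bounds. Suppose that $m=p=1$ and $\kappa=r$. By Proposition 3.2(1) and a dimension count, each entire function is congruent modulo $\omega$ to a unique quasi-polynomial of degree less than $r$, which we call its *remainder*. Let $\ell_0(g)$ and $\ell_1(g)$ be the coefficients of $s^{r-1}$ in the two components of the remainder of $G_\tau$.

**Theorem 4.2.** *Let $m=p=1$.*

1. *For any points and any $\tau$, some stable system has no exact interpolant of order less than $\kappa$.*
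2. *If the points are real and $r$ is odd, some stable system has no exact interpolant of order at most $r$, stable or not.*
3. *Let $\kappa=r$ and $\ell_1(g)\ne0$. There are $\alpha_0$ and a neighbourhood of $g$ in $L^2$ no element of which has an $\alpha_0$-stable exact interpolant of order at most $r$.*
4. *Let $\kappa=r$ be even and $\ell_0(g)\ell_1(g)\ne0$. Then $g$ has an exact interpolant of order at most $r$. It can be chosen stable if $|\ell_1(g)|<|\ell_0(g)|$.*

*Proof.* The functions $e^{-\sigma_it}$ and $te^{-\sigma_it}$ are linearly independent on $[0,\tau]$. So every real quasi-polynomial is congruent modulo $\omega$ to $G_\tau$ for some $g\in L^2$. We may take $g$ to be a stable system, because a dense subspace has the same finite-dimensional image. In particular, when $\kappa=r$, the continuous functionals $\ell_0$ and $\ell_1$ are linearly independent.

(1) Take stable systems with $G_\tau\equiv1$ and $G_\tau\equiv e^{-s\tau}$. Suppose that both have exact interpolants of order less than $\kappa$. Each interpolant lies in $E(q)$ for some monic $q$ of degree $\kappa-1$, and then $q\hat G_\tau$ has degree less than $\kappa-1$.

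From $qG_\tau\equiv q\hat G_\tau$, both $s^{\kappa-1}$ and $s^{\kappa-1}e^{-s\tau}$ are congruent to quasi-polynomials of degree less than $\kappa-1$. By induction on the degree, so is every quasi-polynomial, and hence every entire function. This contradicts Proposition 3.2(1).

(2) Take $G_\tau\equiv1$. Suppose that $\hat g\in E(q)$ is an exact interpolant, with $q$ real of degree $r$. Then $\chi=q(1-\hat G_\tau)$ is divisible by $\omega q$. Since $q$ has a real root, $\chi$ has at least $2r+1$ real zeros, counted with multiplicity.

However, $\deg\chi_0=r$ and $\deg\chi_1<r$. So $\chi$ is a nonzero real solution of $D^{r+1}(D+\tau)^r\chi=0$, where $D=d/ds$. The Rolle argument of Proposition 3.2 allows at most $2r$ real zeros.

(3) Otherwise there are $g_\nu\to g$ with $\nu$-stable exact interpolants $\hat g_\nu$ of order at most $r$. Adding roots if necessary, we have
$$\hat g_\nu\in E(q_\nu),\qquad q_\nu(s)=\prod_{l=1}^r(1-s/\lambda_{\nu,l}),\qquad\operatorname{Re}\lambda_{\nu,l}<-\nu.$$
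The quasi-polynomial $\chi^\nu=q_\nu\hat G_{\nu,\tau}$ is the remainder of $q_\nu G_{\nu,\tau}$. Since $q_\nu\to1$, it converges to the remainder of $G_\tau$. It vanishes at $\lambda=\lambda_{\nu,1}$, so
$$\frac{\chi^\nu_1(\lambda)}{\lambda^{r-1}}=-e^{\lambda\tau}\,\frac{\chi^\nu_0(\lambda)}{\lambda^{r-1}}.$$
The left side tends to $\ell_1(g)$ and the right side tends to $0$, a contradiction.

(4) Put $\zeta=-\ell_1(g)/\ell_0(g)$ and $s_l=(\log\zeta+2\pi\mathrm i(L+l))/\tau$ for $l=1,\dots,r/2$, where $L$ is a large integer. Let $\lambda_l$ range over the closed disc about $s_l$ of a fixed radius less than $\pi/\tau$. Put
$$q(s)=\prod_{l=1}^{r/2}(1-s/\lambda_l)(1-s/\bar\lambda_l),$$
and let $\chi$ be the remainder of $qG_\tau$. It is real and depends continuously on the $\lambda_l$.

As $L\to\infty$, we have $q\to1$, and so $-\chi_1(\lambda_l)/\chi_0(\lambda_l)\to\zeta$ uniformly. For large $L$, the map
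$$\lambda_l\longmapsto s_l+\frac1\tau\operatorname{Log}\frac{-\chi_1(\lambda_l)}{\zeta\,\chi_0(\lambda_l)},\qquad l=1,\dots,r/2,$$
therefore sends the product of the discs into itself. By Brouwer's theorem it has a fixed point.

At that point $\chi$ vanishes at the $r$ distinct roots of $q$. Hence $\chi=q\hat G_\tau$ for a real $\hat g\in E(q)$. For large $L$, the polynomials $q$ and $\omega$ are coprime, so $\hat G_\tau\equiv G_\tau\pmod\omega$. If $|\zeta|<1$, a small radius keeps all the discs in the left half-plane. ∎

Seeking solutions near large multiples of $2\pi\mathrm i$, as in part 4, is a known technique for exponential equations (Brownawell & Masser, 2017).

**Corollary 4.3.** *For all $r,m,p\ge1$ and $\tau>0$, there are interpolation data with positive points, and a nonempty open subset of $L^2$, such that no $g$ in this subset has a stable exact interpolant of order at most $r$. The subset contains stable systems.*

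*Proof.* First let $m=p=1$. Choose positive points, apply Theorem 4.2(3), and increase $\alpha_0$ so that it is positive. Multiplication by $e^{\alpha_0t}$ is a linear homeomorphism of $L^2$ that preserves orders. It takes the $\alpha_0$-stable exact interpolants at the points $\sigma_i$ bijectively to the stable exact interpolants at the points $\sigma_i+\alpha_0$. This gives the open set.

For general $m$ and $p$, let all directions be first coordinate vectors, and apply the scalar case to the $(1,1)$ entry. The last claim follows from density. ∎

## 5. Limited time exact interpolation algorithm

The proof of Theorem 4.1 gives the following procedure.

> **Algorithm 1.**
>
> *Input:* $A,B,C$, the horizon $\tau$, interpolation data and a decay rate $\alpha$.
>
> *Output:* a real $\alpha$-stable model of order at most $\kappa+1$.
>
> 1. Construct $f$, $S$ and $R_0$ as in Theorem 4.1.
> 2. Compute $Pg$ from the left sides of (1). If $Pg=0$, return $0$. Otherwise put $R=R_0\|Pg\|$.
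> 3. Iterate (5) from $u_0=0$ until $\|u_{k+1}-u_k\|$ is below the tolerance.
> 4. Return the model (6) with $u=u_k$.

*Implementation:* Only step 2 involves the full-order system. The sizes of the other steps depend on $r$, $m$ and $p$.

*Convergence:* In exact arithmetic, every iterate gives a real $\alpha$-stable model. The defect of the $k$th model is $\|u_{k+1}-u_k\|\le2^{-k}\|Pg\|$.

### 5.1. Comparison with LT-IRKA

Algorithm 1 need not give a small $H_2(\tau)$ error. We now start from a reduced model $g_0$, such as the model of Theorem 2.2 or a fixed point of LT-IRKA. We remove its interpolation errors by a change proportional to those errors.

**Theorem 5.1.** *Let $m=p=1$. Let $\mu_1,\dots,\mu_r$ be distinct, closed under conjugation, and in $\operatorname{Re}s<-\alpha$. Let $\mathcal M$ be the space of real functions $\sum_i\varphi_ie^{\mu_it}$. Assume that*
$$\kappa(\omega\rho_I)=r+|I|,\qquad\rho_I(s)=\prod_{i\in I}(s-\mu_i)^2,\tag{7}$$
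*whenever $\{\mu_i:i\in I\}$ is closed under conjugation. There is a constant $\Gamma$, depending only on the $\sigma_i$, the $\mu_i$, $\tau$ and $\alpha$, with the following property. For all $g\in L^2$ and $g_0\in\mathcal M$, there is an $\alpha$-stable exact interpolant $\hat g$ of $g$, of order at most $r+1$, with*
$$\|\hat g-g_0\|\le\Gamma\|P(g-g_0)\|.\tag{8}$$
*In particular, $\hat g$ can be chosen so that*
$$\|g-\hat g\|\le(1+\Gamma)\min_{g_0\in\mathcal M}\|g-g_0\|.$$
*Assumption (7) holds if all the $\sigma_i$ and $\mu_i$ lie in $\tau|\operatorname{Im}s|<\pi$. For fixed points and poles, it holds for all $\tau$ outside a discrete set.*

*Proof.* The statements about (7) follow from Proposition 3.2(2). The error bound follows from (8) by the triangle inequality. If the defect is zero, take $\hat g=g_0$.

Suppose that (8) fails for every $\Gamma$. By scaling, there are pairs $g^\nu,g_0^\nu$ with defect $1$ for which no admissible $\hat g$ lies within distance $\nu$ of $g_0^\nu$. Pass to a subsequence along which each residue $\varphi_i^\nu$ of $g_0^\nu$ either stays bounded or tends to infinity in modulus. Let $I$ index the residues of the second kind, and put
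$$g_I^\nu=\sum_{i\in I}\varphi_i^\nu e^{\mu_it},\qquad d^\nu=P(g^\nu-g_I^\nu).$$
The poles indexed by $I$ are closed under conjugation. The sequence $g_0^\nu-g_I^\nu$ is bounded, so $\|d^\nu\|\le L$ for some $L>0$.

Apply Theorem 3.4 with $\rho=\rho_I$ to obtain $q$, $h$ and $f$. By (7), $h$ has order $r-|I|+1$. We have $P(f+h)=0$. Part 2 of that theorem gives linear maps $S_1$ and $S_2$, from $\mathcal U$ to the real elements of $E(\rho_I)$ and to $T(h)$ respectively, with $P(S_1+S_2)=\mathrm{id}$.

Fix $R$ so large that, for $\|u\|\le2L$, the model $\Psi_h(S_2u/R)$ is $\alpha$-stable and $Q(u)=RN_h(S_2u/R)$ has Lipschitz constant at most $1/4$.

For a real function $v=\sum_{i\in I}(y_i+x_it)e^{\mu_it}$, define $M_\nu(v)$ by
$$\sum_{i\in I}(\varphi_i^\nu+y_i)\,e^{(\mu_i+x_i/\varphi_i^\nu)t}=g_I^\nu+v+M_\nu(v).\tag{9}$$
The left side is a real model of order at most $|I|$. With indices omitted, each term of $M_\nu(v)$ is
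$$\Big[\varphi\Big(e^{xt/\varphi}-1-\frac{xt}{\varphi}\Big)+y\big(e^{xt/\varphi}-1\big)\Big]e^{\mu t}.$$
Since $|\varphi_i^\nu|\to\infty$, both $M_\nu$ and its derivative tend to zero uniformly on bounded sets. For large $\nu$, the map
$$u\longmapsto d^\nu-PQ(u)-PM_\nu(Rf+S_1u)$$
is therefore a contraction of the ball $\|u\|\le2L$ into itself. Let $u$ be its fixed point.

Let $\hat g$ be the sum of $R\Psi_h(S_2u/R)$ and the model (9) with $v=Rf+S_1u$. It has order at most $r+1$ and is $\alpha$-stable for large $\nu$. Moreover,
$$\hat g=g_I^\nu+R(f+h)+(S_1+S_2)u+Q(u)+M_\nu(Rf+S_1u).$$
Thus $P\hat g=Pg_I^\nu+d^\nu=Pg^\nu$, while $\|\hat g-g_0^\nu\|$ stays bounded. This contradicts the choice of the sequence. ∎

For MIMO systems we use the mirrored data of $g_0$, which are the data relevant at a fixed point of LT-IRKA. The local part of the next proof is a standard argument of Gauss–Newton type.

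**Theorem 5.2.** *Let $g_0$ be a simple $\alpha$-stable model of order $r$, and take its mirrored data. There are $\varepsilon,\Gamma>0$, depending only on $g_0$, $\tau$ and $\alpha$, such that the following hold for every $g\in L^2$, with $\delta_0=\|P(g-g_0)\|$.*

1. *There is an $\alpha$-stable exact interpolant $\hat g$ of order at most $\kappa+1$ with $\|\hat g-g_0\|\le\Gamma\delta_0$. If $\delta_0\le\varepsilon$, it can be chosen of order $r$.*
2. *If $\|g-g_0\|\le\varepsilon$, there are simple $\alpha$-stable models $g_1,g_2,\dots$ of order $r$ such that $g_{k+1}$ is an exact interpolant for the mirrored data of $g_k$. The defects $\delta_k$ of the $g_k$ for their own mirrored data satisfy*
$$\|g-g_{k+1}\|^2\le\|g-g_k\|^2-\tfrac12\delta_k^2,\qquad\delta_{k+1}\le\tfrac14\delta_k.$$
*The sequence converges to a simple $\alpha$-stable model that satisfies the necessary conditions of Theorem 2.1 exactly.*

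*Proof.* Write $\Psi=\Psi_{g_0}$ and $N=N_{g_0}$. Choose $\beta,K>0$ such that, on the ball $\|\theta\|\le\beta$, the model $\Psi(\theta)$ is simple and $\alpha$-stable, $\|DN\|\le1/8$, and $DN$ is $K$-Lipschitz. Put $\varepsilon=\min\{\beta/3,1/(10K)\}$.

The map $J=D\Psi(\theta)$ satisfies $\|Jv\|\ge\frac78\|v\|$. Its range lies in $T(\Psi(\theta))$, and equals it by a dimension count. This range is the space $\mathcal U$ for the mirrored data of $\Psi(\theta)$. Denote its orthogonal projector by $P_\theta$, which depends continuously on $\theta$.

Let $e=g-\Psi(\theta)$ and $\delta=\|P_\theta e\|$. Suppose that $\delta\le\varepsilon$ and $\|\theta\|+2\delta\le\beta$. Write $\Psi(\theta+v)=\Psi(\theta)+Jv+M(v)$. For $\|v\|\le2\delta$,
$$\|M(v)\|\le2K\delta^2,\qquad\|DM(v)\|\le2K\delta.$$
Hence $v\mapsto J^{-1}P_\theta(e-M(v))$ is a contraction of this ball into itself. At its fixed point, the new error is
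$$e^+=g-\Psi(\theta+v)=(I-P_\theta)(e-M(v)).\tag{10}$$
So $\Psi(\theta+v)$ is an exact interpolant for the mirrored data of $\Psi(\theta)$.

Taking $\theta=0$ proves part 1 when $\delta_0\le\varepsilon$, with $\|\hat g-g_0\|\le3\delta_0$. If $\delta_0>\varepsilon$, use Theorem 4.1, with its constant denoted by $\Gamma_0$. Since $\|Pg\|\le\|g_0\|+\delta_0$,
$$\|\hat g-g_0\|\le\Big(\Gamma_0+\frac{(1+\Gamma_0)\|g_0\|}{\varepsilon}\Big)\delta_0.$$

For part 2, suppose also that $\|e\|\le\varepsilon$. From (10),
$$\|e^+\|^2\le\|e\|^2-\delta^2+4K\delta^2\|e\|+4K^2\delta^4\le\|e\|^2-\tfrac12\delta^2.$$
Put $J^+=D\Psi(\theta+v)$. Since $e^+$ is orthogonal to the range of $J$, every $x\in T(g_0)$ satisfies
$$|\langle e^+,J^+x\rangle|=|\langle e^+,(J^+-J)x\rangle|\le\varepsilon\cdot2K\delta\cdot\tfrac87\|J^+x\|\le\tfrac14\delta\|J^+x\|.$$
So the new defect is at most $\delta/4$.

Starting from $\theta=0$, the step can be repeated indefinitely, because $2\sum_k\delta_k\le8\varepsilon/3<\beta$. The parameters converge. By continuity, the limit model has zero defect for its own mirrored data. ∎

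## 6. Examples

**Example 1:** The analogue of Theorem 4.1 fails on an infinite horizon. Take $r\ge2$ positive points and the stable, strictly proper transfer function
$$G(s)=1-\frac{\omega(s)}{(s+1)^{2r}}.$$
If a strictly proper function $a/q$ matches $G$ and $G'$ at these points, then $\omega\mid q-a$. Hence $\deg q\ge2r$. For every finite $\tau$, the same system has a stable exact interpolant of order at most $r+1$ at the same points.

**Example 2:** The errors in Theorem 2.2 can be arbitrarily large at a fixed point of LT-IRKA, even when the optimal error is arbitrarily small. Let $r=m=p=1$, $\sigma>0$ and $b_1=c_1=1$. Then
$$V_r=\int_0^\tau e^{(A-\sigma I)t}B\,dt,\qquad W_r^*=\int_0^\tau Ce^{(A-\sigma I)t}\,dt.$$
It follows that $CV_r=W_r^*B=G_\tau(\sigma)$, and that
$$W_r^*V_r=\int_0^{2\tau}\min\{t,2\tau-t\}\,g(t)e^{-\sigma t}dt,\qquad W_r^*(A-\sigma I)V_r=\int_\tau^{2\tau}g(t)e^{-\sigma t}dt-G_\tau(\sigma).$$

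The two weights are linearly independent on $(\tau,2\tau)$. For any $\epsilon>0$, we can therefore extend $e^{-\sigma t}$ from $[0,\tau]$ to $[0,2\tau]$ so that these two functionals equal $\epsilon$ and $-2\sigma\epsilon$. A dense subspace is dense in every closed affine subspace of finite codimension. So some stable system $g$ has the same two values and satisfies $\|g-e^{-\sigma t}\|\le\epsilon$.

Its projected model is $\epsilon^{-1}G_\tau(\sigma)^2e^{-\sigma t}$, which is a fixed point of LT-IRKA. As $\epsilon\to0$, both its interpolation error and its $H_2(\tau)$ error tend to infinity. Theorem 5.2 with $g_0=e^{-\sigma t}$ gives, at the same point $\sigma$, a stable exact interpolant of order $1$ with error $O(\epsilon)$.

## 7. Conclusion

The three time-limited interpolation conditions at $r$ distinct points, with nonzero directions and conjugate symmetry, can be met exactly for every system by a real model with any prescribed decay rate. Order $r+1$ suffices for real points, and in general for all horizons outside a discrete set. This order is best possible for stable interpolants in the worst case. On the remaining horizons, order $\lfloor3r/2\rfloor+1$ suffices. For SISO systems satisfying (7), exactness costs only a system-independent factor in accuracy relative to models with prescribed poles.

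Two questions remain open. We have not estimated the constants in terms of $r$ and $\tau$; they may be large, and we make no claim about floating-point performance. We also do not know whether the MIMO constant in Theorem 5.2(1) can be made independent of the sizes of the residues, as it is in Theorem 5.1.
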